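# A short derivation of Locatelli's convex envelopes for some bivariate functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli obtained the convex envelope of $xy$ over an arbitrary convex polygon by solving KKT systems parametrically and then locating, case by case, the region where each solution is valid. We show that the geometry of a hyperbola and one quadratic identity replace both steps. We also prove the other two main results of the same paper directly. One is the correctness of the KKT procedure, for $\mathcal C^2$ functions with indefinite Hessian that are concave along each edge outside at most one strictly convex subsegment. The other is the convex envelope of $x^ny^m$, for odd $n,m\ge3$, over a box with the origin in its interior.

KEYWORDS: Convex Envelope, Bilinear Function, Contact Set, Global Optimization.

## 1 Introduction

Let $P\subset\mathbb R^2$ be a convex polygon with nonempty interior, and let $f$ be continuous on $P$. The convex envelope of $f$ at $\mathbf z=(x,y)\in P$ is

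$$conv_{f,P}(\mathbf z)=\sup\{\ell(\mathbf z)\ :\ \ell \text{ affine},\ \ell\le f \text{ on } P\}.$$

For $f=xy$ over a box it is given by McCormick's inequalities [8]. Locatelli and Schoen [7] reduced its evaluation over a polygon to a smooth convex problem. Locatelli [5] showed that the envelope of $xy$ is affine, quadratic or rational on the cells of a polyhedral subdivision, and in [6] he identified the cells and the formulae. These have since been used to generate cuts in a global solver [9].

The paper [6] has three main results: a general procedure based on a KKT system, the envelope of $xy$ over any polygon, and the envelope of $x^ny^m$ over a box around the origin for odd $n,m\ge3$. We prove all three, using only textbook convexity. We do not revisit the appendix of [6], on which they do not depend.

The main simplification concerns $xy$. The proof in [6] has three parts:

1. It excludes triples of contact points that involve an edge.
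2. It solves the vertex–edge and edge–edge systems. The latter needs a separate case for parallel edges, a change of variables, and the rejection of three solutions out of four.
3. It finds the region of validity of each solution, by a different argument for each of the two systems.

The closest later work is that of Göß, Krause, Kuchlbauer and Kuen [2], who extend the procedure to nonconvex polygons. They note that contact points lie on a hyperbola, and deduce a short argument for the first part [2, Section 3.1]. We use that argument. For pairs they follow the KKT computations, and they refer to [6] for the third part in the convex case.

Here the second and third parts are replaced by the identity

$$(\mu x-y)(y-\mu'x)+\bigl(y+\sqrt{\mu\mu'}\,x\bigr)^2=\bigl(\sqrt\mu+\sqrt{\mu'}\bigr)^2\,xy. \tag{1}$$

Products of two constraints and squares are familiar certificates from RLT and semidefinite relaxations [1, 11]. The geometric mean of two edge slopes is already visible in the solutions found in [2, 6]. What we add is to apply (1) to two arbitrary supporting lines of $P$. This treats vertices and edges alike, and gives the formula, its validity and its cell at once.

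Section 2 collects standard facts on contact sets. Section 3 proves the general procedure. Sections 4 and 5 deal with $xy$ and $x^ny^m$, and each of them depends only on Section 2.

## 2 Contact sets

For an affine underestimator $\ell$ of $f$ over $P$, the *contact set* is

$$Z(\ell)=\{\mathbf p\in P\ :\ \ell(\mathbf p)=f(\mathbf p)\}.$$

We write $chull$ for the convex hull. The next observation is well known.

**Observation 2.1**

*(a) $conv_{f,P}=\ell$ on $chull\,Z(\ell)$.*

*(b) Every interior point of $P$ lies in $chull\,Z(\ell)$ for some $\ell$.*

*(c) If the relative interiors of $chull\,Z(\ell)$ and $chull\,Z(\ell')$ meet, then $Z(\ell)=Z(\ell')$.*

*Proof.* Let $\mathbf z=\sum\lambda_i\mathbf p_i$ be a convex combination with $\lambda_i>0$ and $\mathbf p_i\in Z(\ell)$. Every affine underestimator $\ell'$ satisfies

$$\ell'(\mathbf z)\le\sum\lambda_if(\mathbf p_i)=\ell(\mathbf z),$$

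with equality only if all $\mathbf p_i$ lie in $Z(\ell')$. This gives (a). It also gives (c), because for $\mathbf z$ in the relative interior any prescribed point of $Z(\ell)$ can be included among the $\mathbf p_i$.

For (b), let $(\mathbf z,w)$ be the lowest point above $\mathbf z$ in the convex hull $Q$ of the graph of $f$, which is compact. Take a plane supporting $Q+\{(0,0,t):t\ge0\}$ at this point. Since $\mathbf z$ is interior, the plane is not vertical, so it is the graph of an affine $\ell\le f$. When $(\mathbf z,w)$ is written as a convex combination of points of the graph of $f$ with positive weights, all these points must lie on the plane. □

We also use the continuity of $conv_{f,P}$ on $P$. It is lower semicontinuous as a supremum of affine functions, and every finite convex function on a polytope is upper semicontinuous there [10, Theorem 10.2].

## 3 The KKT procedure

**Assumption 3.1** *The function $f$ is $\mathcal C^2$, with indefinite Hessian in the interior of $P$. Along each edge, $f$ is either concave, or strictly convex on one closed subsegment and concave on each remaining piece.*

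The *generators* $\Omega_k$ are the vertices of $P$ and these strictly convex subsegments. Let $\eta_k(a,b)$ be the minimum of $f-ax-by$ over $\Omega_k$, and let $\mathbf x_k(a,b)$ be the unique minimizer. For each set $J$ of two or three indices, the procedure of [6] solves

$$\begin{aligned}
&\eta_k(a,b)=c\quad (k\in J), \qquad \eta_r(a,b)\ge c\quad (r\notin J),\\
&(x,y)\in chull\{\mathbf x_k(a,b)\ :\ k\in J\}.
\end{aligned}\tag{2}$$

Call $(a,b)$ *regular* for $J$ if the following hold:

- the points $\mathbf x_k(a,b)$, $k\in J$, are affinely independent;
- for each segment $\Omega_k$, $k\in J$, the point $\mathbf x_k(a,b)$ is not a vertex of $P$ and is stationary for $f-ax-by$ along the edge.

**Theorem 3.1** *Under Assumption 3.1:*

*(a) every solution of (2) satisfies $conv_{f,P}(x,y)=ax+by+c$;*

*(b) at every interior point of $P$, (2) has a regular solution for some $J$ with $|J|\in\{2,3\}$;*

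*(c) if $|J|=3$, the equations $\eta_k(a,b)=c$, $k\in J$, have at most one regular solution.*

*Proof.* Write $\ell=ax+by+c$. By the condition on the Hessian, $f-\ell$ has no local minimum in the interior of $P$.

(a) On a concave piece of an edge, $f-\ell$ attains its minimum at an end, and both ends belong to generators. Thus the first line of (2) gives $\ell\le f$ on $P$, and Observation 2.1(a) applies.

(b) Take $\ell$ from Observation 2.1(b). The set $Z(\ell)$ lies in the boundary of $P$. By Carathéodory's theorem, the given point is a convex combination of two or three affinely independent extreme points of $chull\,Z(\ell)$. None of them is inside a concave piece, because a nonnegative concave function that vanishes inside a segment vanishes on all of it.

So each of these points is a vertex, or a point of a strictly convex subsegment other than a vertex. Put the corresponding index $k$ in $J$. The point minimizes $f-\ell$ over $P$, so it equals $\mathbf x_k(a,b)$, and in the second case it is stationary along the edge. Hence (2) holds and $(a,b)$ is regular.

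(c) Let $\ell,\ell'$ come from two regular solutions, with minimizers $\mathbf p_k,\mathbf p_k'$. The function $\ell-\ell'$ is nonnegative at $\mathbf p_k$ and nonpositive at $\mathbf p'_k$, so it vanishes at some $\mathbf w_k\in[\mathbf p_k,\mathbf p_k']$. This point is the same vertex as $\mathbf p_k$, or lies in the same open edge. The $\mathbf w_k$ are therefore three distinct boundary points. If they were collinear they would lie on one edge, and so would the $\mathbf p_k$, contrary to regularity. Hence $\ell=\ell'$. □

Values on the boundary follow by continuity. For the same reason we may drop the sets $J$ whose generators lie on one line. Part (c) takes the place of the finiteness result that [6] imports from [5], and the differentiability of $\eta_k$, imported from [7], is not needed.

In [6], $\eta_k$ is a minimum over the whole edge, and $\Omega_k$ is trimmed to the points whose tangent stays below $f$ at both ends of the edge. This does not change the regular solutions of (2). In either version the first line of (2) implies $\ell\le f$ on $P$, so a stationary contact point survives the trimming.

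## 4 The envelope of $xy$

Let $f=xy$. For $\mathbf p=(p_x,p_y)\in P$, consider the positive slopes of the lines supporting $P$ at $\mathbf p$ from above and from below:

$$\begin{aligned}
S^+(\mathbf p)&=\{\mu>0\ :\ y-p_y\le\mu(x-p_x)\text{ on }P\},\\
S^-(\mathbf p)&=\{\mu>0\ :\ y-p_y\ge\mu(x-p_x)\text{ on }P\}.
\end{aligned}$$

Both sets are intervals, possibly empty.

An edge $e_j$ on a line $y=m_jx+q_j$ with $m_j>0$ is called *upper* or *lower* according as $P$ lies below or above that line. Its slack $\sigma_j=\pm(m_jx+q_j-y)$ is signed so that $\sigma_j\ge0$ on $P$. If $\mathbf p$ is not a vertex, then $S^+(\mathbf p)$ is $\{m_j\}$ when $\mathbf p$ lies on an upper edge $e_j$, and is empty otherwise. The same holds for $S^-$ and lower edges.

### 4.1 Balanced segments

Call a segment $[\mathbf p,\mathbf p']\subset P$ *balanced* if it lies on a line of slope $-\sqrt{\mu\mu'}$ for some $\mu\in S^+(\mathbf p)$ and $\mu'\in S^-(\mathbf p')$.

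**Observation 4.1** *Let $[\mathbf p,\mathbf p']$ be balanced, and put*

$$\sigma=\mu(x-p_x)-(y-p_y),\qquad \sigma'=(y-p'_y)-\mu'(x-p'_x).$$

*Then $\{\mathbf p,\mathbf p'\}$ is a contact set, and on $[\mathbf p,\mathbf p']$*

$$conv_{f,P}=xy-\frac{\sigma\sigma'}{(\sqrt\mu+\sqrt{\mu'})^2}.$$

*Proof.* Choose $d$ so that $N=y+\sqrt{\mu\mu'}\,x-d$ vanishes on the segment. By (1), the function

$$\ell=xy-\frac{\sigma\sigma'+N^2}{(\sqrt\mu+\sqrt{\mu'})^2}$$

is affine. Since $\sigma,\sigma'\ge0$ on $P$, we have $\ell\le xy$ there. Equality means $N=\sigma\sigma'=0$, which holds exactly at $\mathbf p$ and $\mathbf p'$. Now apply Observation 2.1(a). □

The next observation shows that all other contact sets with at least two points are spanned by vertices. The distinction by the sign of $\kappa$ and the count of one point per branch are as in [2, Section 3.1].

**Observation 4.2** *Let $\ell=ax+by+c$ underestimate $xy$ over $P$, with at least two contact points. Then one of the following holds:*

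- *$chull\,Z(\ell)$ is a balanced segment;*
- *all extreme points of $chull\,Z(\ell)$ are vertices of $P$, and $P$ lies in one of the quadrants*

$$\{x\ge b,\ y\ge a\},\qquad \{x\le b,\ y\le a\}. \tag{3}$$

*Proof.* In the coordinates $X=x-b$, $Y=y-a$ we have $xy-\ell=XY-\kappa$, where $\kappa=ab+c$.

First let $\kappa=-\rho^2$ with $\rho>0$. Two contact points cannot lie on the same branch of $XY=\kappa$, since the segment joining them would have positive slope and $XY<\kappa$ would hold at its midpoint. So there are exactly two contact points, which we write as

$$\mathbf p=(-\rho/\alpha,\ \rho\alpha),\qquad \mathbf p'=(\rho/\beta,\ -\rho\beta),\qquad \alpha,\beta>0.$$

Both minimize $XY$ over the convex set $P$. The gradients there are $(\rho\alpha,-\rho/\alpha)$ and $(-\rho\beta,\rho/\beta)$, so the first-order conditions read $\alpha^2\in S^+(\mathbf p)$ and $\beta^2\in S^-(\mathbf p')$. Both points lie on the line $Y+\alpha\beta X=\rho(\alpha-\beta)$. Hence the segment is balanced.

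Now let $\kappa\ge0$. As $XY\ge0$ on $P$, the interior of $P$ misses both axes, so $P$ lies in one of the quadrants (3). The part $H$ of that quadrant where $XY\ge\kappa$ is convex and contains $P$, and $Z(\ell)=P\cap\partial H$. A contact point that is not a vertex is an inner point of a segment in $P$. By convexity of $H$, that whole segment lies in $\partial H$, hence in $Z(\ell)$. So the point is not extreme. □

### 4.2 The subdivision

**Theorem 4.1** *For any convex polygon $P$ with nonempty interior, the convex envelope of $xy$ is as follows on the sets $\Gamma$ below.*

*(i) (Three vertices.) Let $\ell=ax+by+c$ interpolate $xy$ at three vertices. Suppose that $\ell\le xy$ at every vertex, and that one of the quadrants (3) contains every vertex. Let $\Gamma$ be the convex hull of the vertices at which $\ell=xy$. On $\Gamma$, $conv_{f,P}=\ell$.*

*(ii) (A vertex and an edge.) Let $e_j$ be an upper edge and $\mathbf v\notin e_j$ a vertex. Let $\Gamma$ be the closure of the union of the segments from $\mathbf v$ to $e_j$ with slope $-\sqrt{m_j\mu}$, $\mu\in S^-(\mathbf v)$. For a lower edge use $S^+(\mathbf v)$ instead. On $\Gamma$,*

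$$conv_{f,P}(x,y)=xy+\frac{(x-v_x)(y-v_y)\,\sigma_j(x,y)}{\sigma_j(\mathbf v)-\sigma_j(x,y)}, \tag{4}$$

*where the fraction is read as $0$ at $\mathbf v$.*

*(iii) (Two edges.) Let $e_i$ be upper and $e_j$ lower, and put $N=y+\sqrt{m_im_j}\,x$. On $\Gamma=\{\mathbf z\in P: N(\mathbf z)\in N(e_i)\cap N(e_j)\}$,*

$$conv_{f,P}(x,y)=xy-\frac{(m_ix+q_i-y)(y-m_jx-q_j)}{(\sqrt{m_i}+\sqrt{m_j})^2}. \tag{5}$$

*The sets $\Gamma$ with nonempty interior, called cells, are polygons and cover $P$. Distinct cells have disjoint interiors.*

*Proof.* (i) Evaluating $\kappa=(x-b)(y-a)$ at one of the three vertices gives $\kappa\ge0$. The convex set $H$ of the previous proof contains every vertex, hence contains $P$. So $\ell\le xy$ on $P$, and $\Gamma=chull\,Z(\ell)$ by Observation 4.2. Observation 2.1(a) applies.

(ii) Each segment $[\mathbf v,\mathbf p]$ in the union is balanced, so the envelope interpolates $xy$ linearly along it. Let $\mathbf z=\mathbf v+\lambda(\mathbf p-\mathbf v)$ with $0<\lambda\le1$, so that $\lambda=1-\sigma_j(\mathbf z)/\sigma_j(\mathbf v)$. The function $w=(x-v_x)(y-v_y)$ differs from $xy$ by an affine function, and $w(\mathbf z)=\lambda^2w(\mathbf p)$. Hence

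$$conv_{f,P}(\mathbf z)-xy=\lambda w(\mathbf p)-w(\mathbf z)=(1/\lambda-1)\,w(\mathbf z).$$

This is (4), and it extends to the closure by continuity. From $\sigma_j(\mathbf p)=0$ we get

$$p_x=v_x\mp\frac{\sigma_j(\mathbf v)}{m_j+\sqrt{m_j\mu}}, \tag{6}$$

with the minus sign for an upper edge. As $\mu$ ranges over an interval, the ends $\mathbf p\in e_j$ form an interval. So $\Gamma$ is a triangle if its interior is nonempty.

(iii) For $\mathbf z\in\Gamma$, the line $N=N(\mathbf z)$ cuts $P$ in a segment from $e_i$ to $e_j$. It is balanced with $\mu=m_i$ and $\mu'=m_j$, so Observation 4.1 gives (5).

To see that the cells cover $P$, let $\mathbf z$ be an interior point lying on no segment between two vertices. Take $\ell$ with $\mathbf z\in chull\,Z(\ell)$. Since $xy-\ell$ has no local minimum, $\mathbf z\notin Z(\ell)$, so there are at least two contact points. By Observation 4.2, $chull\,Z(\ell)$ is a set of type (i), or a balanced segment with at least one end that is not a vertex. In the latter case $\mathbf z$ lies in a set of type (ii) or (iii). Thus the cells cover $P$ up to finitely many segments. Being closed and finite in number, they cover all of $P$.

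Finally, an interior point of a cell lies in the relative interior of some set $chull\,Z(\ell)$. For type (i) this set is the cell itself. Otherwise it is a balanced segment, and the vertex or open edges containing its ends identify the cell. By Observation 2.1(c) the point determines this set, and therefore the cell. □

Theorem 4.1 contains the results of [6, Section 4]. The list of cell types gives Observations 4.1 and 4.2 there, and part (iii) gives the edge–edge solution together with Observation 4.4. For Observation 4.3 there, take $\mathbf v=(0,0)$ and $e_j$ upper. Then $S^-(\mathbf v)$ consists of the $\mu>0$ with $d_y\ge\mu d_x$ for the two edge directions $(d_x,d_y)$ leaving $\mathbf v$. Inserting the ends of this interval in (6) yields the bounds $-q_j/(m_j+\sqrt{m_j\mu})$ stated in [6].

### 4.3 An example

As in [6], let $P=\{x,y\ge0,\ x\le5,\ y\le x+1\}$. The function $\ell=0$ passes the test in (i), and its cell has vertices $(0,0),(5,0),(0,1)$. At $\mathbf v=(5,0)$ we have $S^-(\mathbf v)=(0,\infty)$, so the rest of $P$ is a single cell of type (ii). There (4) gives

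$$conv_{f,P}(x,y)=xy+\frac{(x-5)\,y\,(x+1-y)}{5-x+y}=\frac{y(x+5y-5)}{5-x+y}.$$

## 5 Odd monomials over boxes around the origin

Let $f=x^ny^m$ with $n,m\ge3$ odd, over a box $\mathcal B$ with the origin in its interior. The case $n=m$ was first treated in [4]. Rescaling the variables multiplies $f$ by a positive constant, so we may take $\mathcal B=[-r,1]\times[-s,1]$ with $r,s>0$. Put

$$A=(1,-s),\qquad B=(1,1),\qquad C=(-r,1).$$

It suffices to find the envelope on the triangle $ABC$. Since $f(-x,-y)=f(x,y)$, the other half of the box is obtained by applying the result to $-\mathcal B$.

Instead of enumerating sets $J$, we sweep $ABC$ with one family of underestimators, indexed by their value $t$ at $B$. Only two edges have to be checked.

**Observation 5.1** *Let $\ell=ax+by+c$ with $a,b\ge0$. If $\ell\le f$ on the edges $CB$ and $AB$, then $\ell\le f$ on $\mathcal B$.*

*Proof.* If $x\le0$, then $x^ny^m\ge x^n\ge\ell(x,1)\ge\ell(x,y)$. The case $y\le0$ is symmetric. If $x,y>0$, the point lies on a level curve $y=(wx^{-n})^{1/m}$ of $f$, which runs from $CB$ to $AB$. Along this curve $\ell$ is a convex function of $x$. It is at most $w$ at both ends, hence throughout. □

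The tangent to $x^n$ at $\xi$ takes at $x=1$ the value

$$\tau_n(\xi)=n\xi^{n-1}-(n-1)\xi^n .$$

Since $\tau_n'(\xi)=n(n-1)\xi^{n-2}(1-\xi)$, the map $\tau_n$ is an increasing bijection of $[0,1]$. Let $\theta_n$ be the positive root of $(n-1)\theta^n+n\theta^{n-1}=1$, which is the tangency constant in the univariate envelope of $x^n$ [3]. Define

$$\xi(t)=\tau_n^{-1}(t),\qquad \zeta(t)=\tau_m^{-1}(t),$$

$$t_1=\tau_n(\min\{1,\theta_nr\}),\qquad t_2=\tau_m(\min\{1,\theta_ms\}).$$

**Observation 5.2** *For each $t\in(0,1]$ there is an increasing affine function $\varphi_t\le x^n$ on $[-r,1]$ with $\varphi_t(1)=t$. It equals $x^n$ at $-r$ if $t\le t_1$, and at $\xi(t)$ if $t\ge t_1$.*

*Proof.* Let $T$ be the tangent at $\xi=\xi(t)$. Then $T(1)=t$ and $T\le x^n$ on $[0,1]$. The value $T(-r)=-(n-1)\xi^n-nr\xi^{n-1}$ decreases with $\xi$ and equals $-r^n$ at $\xi=\theta_nr$.

If $t>t_1$, then $\xi>\theta_nr$, and we take $\varphi_t=T$. If $t\le t_1$, then $\xi\le\theta_nr$, and we take the line through $(-r,-r^n)$ and $(1,t)$, which is at most $T$ on $[-r,1]$. For $t=t_1$ either this line is $T$ or $\xi=1$, so it also touches at $\xi$.

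In all cases $\varphi_t$ is increasing, and $\varphi_t\le x^n$ at $-r$ and on $[0,1]$. Concavity of $x^n$ gives the inequality on $[-r,0]$. □

Exchanging the variables if necessary, assume $t_1\le t_2$. The points

$$K=(\xi(t_1),1),\qquad M=(\xi(t_2),1),\qquad L=(1,\zeta(t_2))$$

divide $ABC$ into the triangles $ACK$, $AKM$, $AML$ and $MLB$, some of which may be degenerate.

**Theorem 5.1** *Let $n,m\ge3$ be odd, $\mathcal B=[-r,1]\times[-s,1]$ with $r,s>0$, and $t_1\le t_2$.*

*(i) On each of $ACK$ and $AML$, the envelope is affine and interpolates $f$ at the vertices.*

*(ii) On $AKM\setminus\{A\}$, with $\lambda=(y+s)/(1+s)$,*

$$conv_{f,\mathcal B}(x,y)=\lambda\Bigl(1-\frac{1-x}{\lambda}\Bigr)^n-(1-\lambda)s^m .$$

*(iii) On $MLB\setminus\{B\}$, the equation*

$$\frac{1-x}{1-\xi(t)}+\frac{1-y}{1-\zeta(t)}=1 \tag{7}$$

*has a unique solution $t\in[t_2,1)$. With $\lambda=(1-x)/(1-\xi(t))$,*

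$$conv_{f,\mathcal B}(x,y)=\lambda\,\xi(t)^n+(1-\lambda)\,\zeta(t)^m .$$

*For $n=m$ this equals $(x+y-1)^n$. At $B$ the envelope equals $1$.*

*Proof.* Let $\psi_t$ be the function given by Observation 5.2 for $y^m$ on $[-s,1]$, and put

$$\ell_t(x,y)=\varphi_t(x)+\psi_t(y)-t .$$

It restricts to $\varphi_t$ on $CB$ and to $\psi_t$ on $AB$, so $\ell_t\le f$ on $\mathcal B$ by Observation 5.1. Observation 5.2 supplies the following contact points.

| $t$ | Points of $Z(\ell_t)$ |
|---|---|
| $t=t_1$ | $A,\ C,\ K$ |
| $t_1\le t\le t_2$ | $A,\ (\xi(t),1)$ |
| $t=t_2$ | $A,\ M,\ L$ |
| $t_2\le t\le1$ | $(\xi(t),1),\ (1,\zeta(t))$ |

By Observation 2.1(a), the envelope interpolates $f$ linearly between the points in each row. The first and third rows give (i). The segments of the second row fill $AKM$, which gives (ii).

Equation (7) says that $(x,y)$ lies on the segment of the last row. For $(x,y)\in MLB\setminus\{B\}$, its left-hand side is at most $1$ at $t_2$, is continuous and strictly increasing, and tends to infinity as $t\to1$. So the solution exists and is unique, and interpolation gives the formula. If $n=m$, then (7) gives $\xi(t)=\zeta(t)=x+y-1$. The value at $B$ comes from $t=1$. □

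These are the four cells of [6, Section 5]. Condition (42) there is $t_1<t_2$, and the implicit system (44) there has become the single monotone equation (7). The cases $\theta_nr\ge1$ and $\theta_ms\ge1$, which [6] sets aside, are included.

One displayed formula differs. As in [6], $M$ is the contact point on $CB$ of the underestimator touching at $A$ and $L$. The $x$-coefficient of this underestimator is $n\xi(t_2)^{n-1}$. The expression printed for it in Section 5.2 of the preprint [6] instead makes the plane pass through $(C,f(C))$. For $n=m=3$, $r=1$, $s=3/2$, that plane has value $49/128$ at $(1/2,1)$, where $f=1/8$, so the expression needs this correction.

## 6 Conclusions

We have derived the three main results of [6] directly from contact sets. For $xy$, every nonaffine cell is swept by segments whose slope is minus the geometric mean of the slopes of two supporting lines, and identity (1) proves that each such segment is optimal. For odd monomials over a box around the origin, a one-parameter family of planes gives all the cells on each side of the diagonal. In neither case does a KKT system have to be solved.
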